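# A short convergence proof of the BP algorithm for product unit neural networks with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Wu, Chen and Xiong established monotonicity and convergence of the back-propagation (BP) algorithm for product unit neural networks (PUNNs) with a bias input. They assume that the output activation and its first two derivatives are bounded, that the weights stay bounded, and that the learning rate is below an explicit threshold. We give a short, self-contained proof under the same assumptions and with the same threshold. For convergence of the weights, their additional assumption of finitely many stationary points is weakened: it suffices that one cluster point of the iteration be an isolated stationary point.

*MSC:* 68Q32; 65K05; 92B20

*Keywords:* Product unit; Back-propagation algorithm; Descent lemma; Monotonicity; Convergence

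## 1. Introduction

Product units, introduced by Durbin and Rumelhart [3], use their weights as exponents of the inputs. The resulting error surfaces have many local minima, and BP is therefore often used as the local stage of a global search [5]. Zhang, Wu, Chen and Xiong [10] proved a convergence theorem for this stage. Their proof expands the error increment layer by layer, with the help of a lemma containing nine numbered relations, and then appeals to a quoted theorem on sequences. Related analyses treat sigma-pi networks [11], momentum [9] and skip connections [1].

There is also a classical route: bound the Hessian of the error on a compact convex set, apply the descent lemma [2, Proposition A.24], and finish with Ostrowski's theorem on cluster points [8]. A recent descent lemma for summation networks is given in [7]. The classical route settles the matter for a sufficiently small learning rate, but it does not directly give the range stated in [10]. It needs the size of the hidden outputs between consecutive iterates, whereas the relevant constant in [10] bounds them only at the iterates.

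Here we obtain the descent inequality from two estimates on a single scalar function, the input of the output unit along one training step. A short observation about the bias input then gives the whole range stated in [10]. Only elementary calculus and compactness are used, and we know of no shorter proof covering that range.

Several ingredients are borrowed. The passage from a descent inequality to vanishing gradients is standard [2]. The expansion of the loss in the increment of the output unit's input is already used in [10]. The last step is Ostrowski's argument, in the form for an isolated cluster point found in Moré and Sorensen [6, Lemma 4.10], and we include its proof. The inward step in Lemma 3 is in the spirit of Landau's inequality [4].

Sections 2 and 3 describe the network and the algorithm. The theorem is stated in Section 4, and its assumptions are discussed in Section 5. Section 6 concludes, and Appendix A contains the proof.

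## 2. Product unit neural networks

We use the model of [10], with $N$ inputs, $M\ge1$ product units and one output unit. An input $\mathbf x\in\mathbb R^N$ has nonzero components, and $x_1=-1$ is the bias input. Put $\sigma_n=1$ if $x_n<0$ and $\sigma_n=0$ otherwise. A product unit with weight vector $\mathbf w\in\mathbb R^N$ returns the real part of $\prod_n x_n^{w_n}$, namely

$$
f(\mathbf w,\mathbf x)=\exp\Big(\sum_{n=1}^N w_n\ln|x_n|\Big)\cos\Big(\pi\sum_{n=1}^N w_n\sigma_n\Big). \tag{1}
$$

The total weight vector $\mathbf W$ consists of the hidden blocks $\mathbf w_1,\dots,\mathbf w_M\in\mathbb R^N$ and the output block $\mathbf w_{M+1}\in\mathbb R^{M+1}$. With activation function $g$, the network returns $g(\mathbf w_{M+1}\cdot\mathbf F)$, where $\mathbf F=(-1,f(\mathbf w_1,\mathbf x),\dots,f(\mathbf w_M,\mathbf x))^{\mathrm T}$.

## 3. BP algorithm

Given training examples $\{\mathbf x^j,O^j\}_{j=1}^J$, write $f^j=f(\cdot,\mathbf x^j)$. Let $\mathbf H^j$ be the Hessian of $f^j$, and let $\mathbf F^j(\mathbf W)$ be the vector $\mathbf F$ for the input $\mathbf x^j$. The error function is

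$$
E(\mathbf W)=\sum_{j=1}^J g_j\big(\mathbf w_{M+1}\cdot\mathbf F^j(\mathbf W)\big),\qquad g_j(t)=\tfrac12\big(g(t)-O^j\big)^2. \tag{2}
$$

From any $\mathbf W^0$, BP with learning rate $\eta$ computes

$$
\mathbf W^{k+1}=\mathbf W^k+\Delta\mathbf W^k,\qquad \Delta\mathbf W^k=-\eta\nabla E(\mathbf W^k),\qquad k=0,1,2,\dots \tag{3}
$$

## 4. Convergence result

Norms are Euclidean, or the induced norms for matrices. The first two assumptions of [10] are:

**(A1)** $|g(t)|,\ |g'(t)|,\ |g''(t)|\le C_1$ for all $t\in\mathbb R$.

**(A2)** $\|\mathbf w_m^k\|\le C_2$ for $1\le m\le M+1$ and all $k$.

Here $C_1,C_2>0$. Let $B=\{\mathbf w\in\mathbb R^N:\|\mathbf w\|\le C_2\}$. Each $f^j$ is smooth and $B$ is compact, so there are constants $C_0,C_3$ such that, for all $j,k$ and all $\mathbf w\in B$,

$$
|O^j|,\ \|\mathbf F^j(\mathbf W^k)\|\le C_0,\qquad \|\nabla f^j(\mathbf w)\|,\ \|\mathbf H^j(\mathbf w)\|\le C_3. \tag{4}
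$$

Fix any such constants. From $g_j'=g'(g-O^j)$ and $g_j''=g''(g-O^j)+(g')^2$ we get

$$
|g_j'|,\ |g_j''|\le C_4:=C_1(C_1+C_0)+C_1^2. \tag{5}
$$

With $R=\max\{C_0,C_2\}$, the constant $C_9=C_6+C_7+C_8$ of [10] is

$$
C_9=\frac{JC_4}{2}\Big(C_2C_3+(1+R^2)\max\{1,C_3^2\}\Big). \tag{6}
$$

The remaining assumptions of [10] are:

**(A3)** $0<\eta<1/C_9$.

**(A4)** The set $\mathbf D_0=\{\mathbf W:\nabla E(\mathbf W)=0\}$ is finite.

**Theorem 1.** *For the network of Section 2, let $\{\mathbf W^k\}$ be generated by (3), and assume (A1)–(A3). Then*

(i) $E(\mathbf W^{k+1})\le E(\mathbf W^k)$ *for every $k$;*

(ii) $\lim_{k\to\infty}\|\nabla E(\mathbf W^k)\|=0$.

*If in addition (A4) holds, or merely some cluster point of $\{\mathbf W^k\}$ is an isolated point of $\mathbf D_0$, then*

(iii) $\lim_{k\to\infty}\mathbf W^k=\mathbf W^*$ *for some $\mathbf W^*\in\mathbf D_0$.*

The proof gives these conclusions whenever $0<\eta<2/L$, where

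$$
L=JC_4\big(C_2C_3+G+C_0^2+C_2^2G^2\big),\qquad G=\max_j\max_{\mathbf w\in B}\|\nabla f^j(\mathbf w)\|\le C_3. \tag{7}
$$

The bias input is used only to show that (A3) implies this condition.

## 5. Remarks on the assumptions

*The learning rate.* The derivation of inequality (A.11) in [10] in effect replaces $(a+b)^2$ by $a^2+b^2$. Doubling $C_8$ repairs that step but shrinks the range of $\eta$, since $1+R^2$ in (6) becomes $1+2R^2$. For this smaller range, $L\le2C_9$ follows by termwise comparison, and neither Lemma 3 below nor the bias input is needed. Lemma 3 shows that, for the network of [10], the larger range printed there is valid as well.

*The stationary points.* Since $x_1=-1$, the error has period $2$ in the first component of each hidden block. Hence $\mathbf D_0$ is either empty or infinite. Under (A1)–(A3) it contains every cluster point of the bounded sequence $\{\mathbf W^k\}$, so it is infinite. Thus (A4), read literally, is incompatible with the other assumptions for this network. This is why Theorem 1 includes the local hypothesis, which periodicity does not exclude. Our proof of (iii) makes no use of the incompatibility.

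## 6. Conclusion

Under (A1)–(A3), monotonicity of the error and vanishing of the gradient for a PUNN with a bias input follow from one descent inequality. The weights converge as soon as one of their cluster points is an isolated stationary point. As in [10], boundedness of the weights remains an assumption.

## Appendix A

We prove the descent inequality, compare its constant with $C_9$, and then deduce Theorem 1.

**Lemma 2.** *Under (A1) and (A2), for every $k$,*

$$
E(\mathbf W^{k+1})-E(\mathbf W^k)\le\nabla E(\mathbf W^k)\cdot\Delta\mathbf W^k+\frac L2\|\Delta\mathbf W^k\|^2.
$$

**Proof.** Fix $k$ and $j$, and let $\mathbf W(t)=\mathbf W^k+t\Delta\mathbf W^k$ for $0\le t\le1$. Let $\mathbf u(t)$ be its output block, and put

$$
\mathbf F(t)=\mathbf F^j(\mathbf W(t)),\qquad \phi(t)=\mathbf u(t)\cdot\mathbf F(t).
$$

Write $\|\Delta\mathbf W^k\|^2=p^2+q^2$, where $p=\|\Delta\mathbf w_{M+1}^k\|$ and $q=\big(\sum_{m=1}^M\|\Delta\mathbf w_m^k\|^2\big)^{1/2}$.

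By convexity, every block of $\mathbf W(t)$ has norm at most $C_2$. Apart from an initial zero, the components of $\mathbf F'$ and $\mathbf F''$ are $\nabla f^j\cdot\Delta\mathbf w_m^k$ and $(\Delta\mathbf w_m^k)^{\mathrm T}\mathbf H^j\Delta\mathbf w_m^k$, evaluated at points of $B$. Thus $\mathbf u'$ is constant and

$$
\|\mathbf u\|\le C_2,\qquad \|\mathbf u'\|=p,\qquad \|\mathbf F'\|\le Gq,\qquad \|\mathbf F''\|\le C_3q^2.
$$

The increment $\delta=\phi(1)-\phi(0)$ equals $\mathbf u'\cdot\mathbf F(1)+\mathbf u(0)\cdot(\mathbf F(1)-\mathbf F(0))$, and $\phi''=2\mathbf u'\cdot\mathbf F'+\mathbf u\cdot\mathbf F''$. Since $\|\mathbf F(1)\|\le C_0$, we obtain

$$
\delta^2\le(C_0p+C_2Gq)^2\le(C_0^2+C_2^2G^2)(p^2+q^2),
$$

$$
|\phi''|\le2Gpq+C_2C_3q^2\le(G+C_2C_3)(p^2+q^2).
$$

Taylor's formula for $g_j$ and for $\phi$, with intermediate points $\xi$ and $\tau$, and the bounds (5) now give

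$$
\begin{aligned}
g_j(\phi(1))-g_j(\phi(0))
&=g_j'(\phi(0))\big(\phi'(0)+\tfrac12\phi''(\tau)\big)+\tfrac12g_j''(\xi)\,\delta^2\\
&\le(g_j\circ\phi)'(0)+\frac{L}{2J}\|\Delta\mathbf W^k\|^2.
\end{aligned}
$$

Sum over $j$. By (2), the derivatives on the right add up to $\frac{d}{dt}E(\mathbf W(t))\big|_{t=0}=\nabla E(\mathbf W^k)\cdot\Delta\mathbf W^k$. □

**Lemma 3.** *If $x_1^j=-1$ for all $j$, then $L\le2C_9$.*

**Proof.** Let $\mathbf e$ be the first coordinate vector of $\mathbb R^N$. In (1), the variable $w_1$ occurs only as the phase $\pi w_1$ of the cosine. Therefore $\partial_1^2f^j(0)=-\pi^2$, so $C_3\ge\pi^2$. For the same reason $\pi f^j(\mathbf v)=\partial_1f^j(\mathbf v-\mathbf e/2)$, and differentiation gives

$$
\pi\nabla f^j(\mathbf v)=\mathbf H^j(\mathbf v-\mathbf e/2)\,\mathbf e. \tag{A.1}
$$

We claim that $C_2G\le\frac56RC_3$. If $C_2<\frac12$, this is clear from $G\le C_3$ and $R\ge C_0\ge1$. Otherwise, every $\mathbf w\in B$ is within distance $\frac12$ of some $\mathbf v$ with $\|\mathbf v\|\le C_2-\frac12$. Both $\mathbf v$ and $\mathbf v-\mathbf e/2$ lie in $B$, so (4) and (A.1) give

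$$
\|\nabla f^j(\mathbf w)\|\le\frac{C_3}{2}+\|\nabla f^j(\mathbf v)\|\le\frac{C_3}{2}+\frac{C_3}{\pi}\le\frac56C_3,
$$

and the claim follows.

As $C_3\ge2$, we conclude that

$$
G\le C_3^2,\qquad C_0^2+C_2^2G^2\le R^2\Big(1+\frac{25}{36}C_3^2\Big)\le R^2C_3^2.
$$

Comparing (7) with (6) proves the lemma. □

**Proof of Theorem 1.** (i) By (A3) and Lemma 3, $\beta=\eta(1-L\eta/2)$ is positive. Lemma 2 and (3) give

$$
E(\mathbf W^{k+1})\le E(\mathbf W^k)-\beta\|\nabla E(\mathbf W^k)\|^2. \tag{A.2}
$$

(ii) Since $E\ge0$, summing (A.2) yields $\beta\sum_{k\ge0}\|\nabla E(\mathbf W^k)\|^2\le E(\mathbf W^0)$. The terms of this series therefore tend to zero.

(iii) By (A2) the sequence has cluster points. By (ii) and the continuity of $\nabla E$, they all belong to $\mathbf D_0$. Under either additional hypothesis, one of them, $\mathbf W^*$, is isolated in $\mathbf D_0$.

For every sufficiently small $r>0$, the compact shell $r\le\|\mathbf W-\mathbf W^*\|\le2r$ misses $\mathbf D_0$. It thus contains no cluster point, and so contains $\mathbf W^k$ for only finitely many $k$. Also $\Delta\mathbf W^k\to0$ by (ii). Hence, for all large $k$,

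$$
\|\mathbf W^k-\mathbf W^*\|<r\ \Longrightarrow\ \|\mathbf W^{k+1}-\mathbf W^*\|<2r\ \Longrightarrow\ \|\mathbf W^{k+1}-\mathbf W^*\|<r.
$$

The first inequality holds for infinitely many $k$, and therefore for all large $k$. Since $r$ is arbitrarily small, $\mathbf W^k\to\mathbf W^*$. □
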